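# Selecting the Number of Functional Principal Components by Marginal BIC: An Elementary Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang and Carroll (2013) introduced a marginal Bayesian information criterion (BIC) for the number of principal components in functional data. Their main theorem asserts that it consistently selects a finite true number, whether the curves are sampled sparsely or densely. We give a short, self-contained proof that needs no uniform convergence rates and no perturbation expansions. Their smoothness, moment and penalty conditions suffice in their framework of independent sampling, and we also allow tied eigenvalues and a growing search range. The printed statement needs one repair, because it admits bandwidths for which the criterion is undefined with probability tending to one. We prove it under either of two repairs: adding a logarithmic factor to the bandwidth condition, or keeping that condition and capping the smoothers at a diverging level.

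**Key Words:** Bayesian information criterion; Functional data analysis; Local linear smoothing; Model selection; Principal components.

**Short title:** Marginal BIC for Functional Data

## 1 Introduction

Functional principal component analysis (FPCA) summarizes a sample of curves by a few modes of variation, and the analyst must decide how many to keep. When curves are observed with noise at random times, their covariance is usually estimated by smoothing (Yao, Müller and Wang, 2005), and the estimate has spurious positive eigenvalues. Li, Wang and Carroll (2013), hereafter LWC, proposed a marginal BIC to separate these from the true ones. Our subject is their Theorem 1, which asserts the consistency of this criterion for sparse and dense data alike.

LWC's comparison of BIC values is brief, but it rests on three lemmas. The first states rates for the smoothers by reference to Li and Hsing (2010), who derived almost sure uniform rates from explicit formulas, truncation and approximation on fine grids. The second uses the eigenvalue and eigenfunction expansions of Hall and Hosseini-Nasab (2006). The third uses a spectral inequality of Kato (1987).

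We know of no later proof of the theorem. The shortest route through later work would combine a standard eigenvalue inequality with the $L^2$ rates of Zhang and Wang (2016), or with those of Guo et al. (2025) for sub-Gaussian data. Zhang, Sang and Qin (2025) use such a combination to motivate a different selector. That route leaves the real work in separate convergence theorems for curves and for surfaces.

Here all three smoothers are handled by one argument. The error of a local least squares fit is at most its score divided by the smallest eigenvalue of its design matrix. The design matrix therefore needs only a lower bound, and its limit never has to be found. A single count of overlapping index sets bounds the score and also gives this lower bound. Finally, the BIC depends on the eigenvalues only through their partial sums, which the Cauchy–Schwarz inequality controls. The proof cites no convergence theorem.

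The ingredients are classical. The formula for partial sums of eigenvalues is due to Ky Fan (1949), and the lower tail inequality appears in Maurer (2003); both are rederived below. Audibert and Tsybakov (2007) control local polynomial fits through the smallest design eigenvalue, and Oliveira (2016) exploits the fact that lower bounds on Gram matrices need few moments. Capping a regression estimate is standard (Györfi et al., 2002). The final split into underfitting and overfitting is LWC's.

The argument also shows where the theorem needs repair. Local linear fits are unstable in nearly empty windows (Seifert and Gasser, 1996), and a common remedy is ridging; see Lin and Wang (2022) for functional data. We show that under LWC's printed bandwidth condition this instability can make the BIC undefined. Either a logarithmic factor in that condition or a diverging cap on the fits restores the theorem.

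Section 2 sets out the model and estimators, Section 3 states the results, and Section 4 summarizes their scope. The proofs follow in the **Supplementary Material**.

## 2 Functional principal component analysis

### 2.1 Data structure and model

Let $X$ be a process on $[0,1]$ with mean $\mu$ and covariance
$$R(s,t)=\sum_{k=1}^{p_0}\omega_k\psi_k(s)\psi_k(t),$$
where the $\psi_k$ are orthonormal and $p_0$ is finite. The choice of interval loses nothing: an affine change of time preserves the variance estimates (4) and changes the rates below by bounded factors.

For independent copies $X_1,\dots,X_n$ of $X$, we observe
$$W_{ij}=X_i(t_{ij})+U_{ij},\qquad j=1,\dots,m_i .$$
The integers $m_i\ge2$ may depend on $n$ in any way. The errors $U_{ij}$ are independent, with mean zero and variance $\sigma_u^2>0$. The curves, the errors and the times are mutually independent, and so are the time vectors of different curves.

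Write
$$C(s,t)=\mathrm E\{X(s)X(t)\},\qquad V(t)=C(t,t)+\sigma_u^2,\qquad \sigma_w^2=V-\mu^2 .$$
Throughout, $\|\cdot\|$ is the $L^2$ norm and $|\cdot|$ is the Euclidean norm.

### 2.2 The three smoothers

LWC estimate $\mu$, $V$ and $C$ by local linear regression. We put the three fits in one notation. For $d\in\{1,2\}$, let $J$ range over the ordered $d$-tuples of distinct indices in $\{1,\dots,m_i\}$.

| Target $\theta$ | $d$ | Location $T_{iJ}$ | Response $Y_{iJ}$ | Bandwidth $h$ |
|---|---|---|---|---|
| $\mu$ | 1 | $t_{ij}$ | $W_{ij}$ | $h_\mu$ |
| $V$ | 1 | $t_{ij}$ | $W_{ij}^2$ | $h_\sigma$ |
| $C$ | 2 | $(t_{ij},t_{ik})$ | $W_{ij}W_{ik}$ | $h_C$ |

For a function $g$, let $\bar g_i$ be the average of $g(T_{iJ},Y_{iJ})$ over $J$, and put $\mathbb P_ng=n^{-1}\sum_i\bar g_i$. For $x\in[0,1]^d$, define
$$w_x(t)=h^{-d}\prod_{l=1}^dK\Big(\frac{t_l-x_l}{h}\Big),\qquad z_x(t)=\begin{pmatrix}1\\ (t-x)/h\end{pmatrix}.$$
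The estimate $\widehat\theta(x)$ is the first coordinate of a minimizer $\widehat\beta_x$ of
$$\mathbb P_n\big[w_x(T)\{Y-z_x(T)^{\mathrm T}\beta\}^2\big].\tag{1}$$
If the minimizer is not unique, any measurable choice that keeps $\widehat C$ symmetric is allowed.

Set $\widehat R(s,t)=\widehat C(s,t)-\widehat\mu(s)\widehat\mu(t)$ and $\widehat\sigma_w^2=\widehat V-\widehat\mu^2$. Let $\widehat\omega_1\ge\widehat\omega_2\ge\cdots$ be the positive eigenvalues of $\widehat R$, followed by zeros if there are finitely many.

LWC's rates can be written as
$$\delta_{nd}^2(h)=n^{-2}\sum_{i=1}^n\sum_{r=0}^d(m_ih)^{-r},\qquad 
\delta_n^*=h_\mu^2+\delta_{n1}(h_\mu)+h_C^2+\delta_{n2}(h_C).\tag{2}$$
When one smoother is under discussion, we abbreviate $\delta_{nd}(h)$ to $\delta$.

## 3 Methodology

### 3.1 Consistency of the marginal BIC

For a possibly random penalty $\mathcal P_n$, the criterion is
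$$\mathrm{BIC}(p)=\log\widehat\sigma^2_{[p]}+\mathcal P_n(p),\tag{3}$$
where
$$\widehat\sigma^2_{[p]}=\int_0^1\widehat\sigma_w^2(t)\,dt-\sum_{k=1}^p\widehat\omega_k .\tag{4}$$
Let $\widehat p$ minimize (3) over $0\le p\le p_{\max}$. An undefined criterion counts as a failure to select $p_0$. We number our conditions to match LWC's.

**(C.1)** The density of each time, and of each pair of times from one curve, is at least $m_T>0$ on $[0,1]$ and $[0,1]^2$ respectively. Any four or fewer times from one curve have a joint density bounded by a constant $M_T$.

**(C.2)** $K$ is a symmetric probability density of bounded variation, supported in $[-1,1]$.

**(C.3)** $\mu$ has a bounded second derivative.

**(C.4)** $R$ has bounded second-order partial derivatives.

**(C.5)** $\mathrm E X^4(t)$ and $\mathrm EU_{ij}^4$ are uniformly bounded.

**(C.6)** For each smoother, $h\to0$ and $\delta\to0$.

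**(C.7)** $\omega_1\ge\cdots\ge\omega_{p_0}>0$.

LWC adopt the sampling framework of Li and Hsing (2010), in which all times are independent. In that framework their conditions imply ours. Our (C.1) also permits dependent times within a curve, in which case it bounds triples and quadruples as well as the pairs that LWC mention.

The last condition is the repair discussed in Section 3.2.

**(C.8)** For each smoother, one of the following holds.

- (a) The fit (1) is used unchanged, and $\delta^2\log(1/h)\to0$.
- (b) The fit is replaced by $\max\{-B_n,\min(\widehat\theta,B_n)\}$, where $B_n\to\infty$ and $\delta^2\log B_n\to0$.

Option (b) adds no restriction on the data or the bandwidths, since the known value $B_n=e^{1/\delta}$ always qualifies under (C.6).

**Theorem 1.** *Assume (C.1)–(C.8). Let $p_{\max}\ge p_0$ be fixed, or more generally let $p_{\max}^{1/2}\delta_n^*\to0$ with $p_{\max}\ge p_0$. Suppose that, in probability,*

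*(i) $\max\{\mathcal P_n(p_0)-\mathcal P_n(p),0\}\to0$ for every $p<p_0$;*

*(ii) $\displaystyle\min_{p_0<p\le p_{\max}}\frac{\mathcal P_n(p)-\mathcal P_n(p_0)}{p^{1/2}\delta_n^*}\to\infty$.*

*Then $\mathrm{pr}(\widehat p=p_0)\to1$.*

LWC leave the search range unspecified. Their proof compares $p_0$ with each fixed $p$, and so concerns a fixed $p_{\max}$. In that case the factor $p^{1/2}$ is immaterial, and their penalty conditions are the almost sure versions of (i) and (ii). For every range allowed in Theorem 1, both conditions hold for $\mathcal P_n(p)=c_np$ when $c_n\to0$ and $c_n/\delta_n^*\to\infty$.

### 3.2 Why a repair is needed

The bandwidth conditions of Li and Hsing (2010) force $nh^d/\log n\to\infty$. Since $\delta^2\le3/(nh^d)$ for $h\le1$, they imply (C.8a). The results on which LWC rely thus already assume more than (C.8a), although LWC's statement omits the logarithm. It cannot be omitted for uncapped fits.

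**Proposition 1.** *Let $m_i=2$, let the times be independent and uniform, and let $K$ be the uniform kernel. Let $X$ be the constant function $1$ or $-1$ with equal probability, and let the errors be standard normal. Take $h_C=h_\sigma=n^{-1/5}$, and let $nh_\mu\to\infty$ with $nh_\mu=o(\log n)$. Then, for the uncapped fits,*
$$\mathrm{pr}\big(\widehat\sigma^2_{[p]}<0\text{ for all }p\big)\to1 .$$

This example satisfies all seven of LWC's printed conditions, yet the logarithm in (3) is undefined. In the same model, (C.8a) holds as soon as $nh_\mu/\log n\to\infty$.

## 4 Summary

Under (C.1)–(C.8) and the penalty conditions, consistency of the marginal BIC follows from one second moment bound, the normal equations, and Ky Fan's formula. Distinct eigenvalues, differentiable design densities and moments beyond the fourth are not needed.

We make no consistency claim for uncapped fits outside (C.8a), and Proposition 1 shows that no general one is possible. We do not treat LWC's heuristically justified adaptive penalty, or their separate results for dense data on AIC and on criteria of Bai–Ng type (their Theorem 2).

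---

# Supplementary Material

## S.1 Asymptotic results for the smoothers

Fix one of the three smoothers and assume (C.1)–(C.6). The symbol $\lesssim$ denotes an inequality that holds for large $n$, up to a constant independent of $n$, $i$ and $x$.

The model and (C.5) give
$$\mathrm E(Y_{iJ}\mid\text{all times})=\theta(T_{iJ}),\qquad \mathrm E(Y_{iJ}^2\mid\text{all times})\lesssim1.\tag{S.1}$$
By (C.3) and (C.4), $\theta$ has a Lipschitz gradient. By (C.2), $K$ is bounded and has at most countably many discontinuities, so it is positive at some continuity point in $(0,1)$. Hence $K\ge k_0>0$ on $I\cup(-I)$ for some nondegenerate closed interval $I\subset(0,1)$.

**Lemma S.1.1.** *Suppose that $|g(t,y)|\lesssim h^{-d}(1+|y|)$, and that $g$ vanishes for $t$ outside a cube of side $2h$. Then $n^{-2}\sum_i\mathrm E\bar g_i^{\,2}\lesssim\delta^2$.*

**Proof.** Two tuples $J,J'$ with exactly $r$ indices in common involve $2d-r$ distinct times. By (S.1) and (C.1),
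$$\mathrm E|g(T_{iJ},Y_{iJ})\,g(T_{iJ'},Y_{iJ'})|\lesssim h^{-2d}h^{2d-r}=h^{-r}.$$
Such pairs form a fraction $O(m_i^{-r})$ of all pairs $(J,J')$. Thus $\mathrm E\bar g_i^{\,2}\lesssim\sum_{r=0}^d(m_ih)^{-r}$. Sum over $i$ and use (2). ∎

Let $S(x)=\mathbb P_n(w_xz_xz_x^{\mathrm T})$ be the design matrix of (1).

**Lemma S.1.2.** *There are constants $\kappa,c>0$ such that the random set $D=\{x\in[0,1]^d:\lambda_{\min}(S(x))<\kappa\}$ satisfies*
$$\sup_x\mathrm{pr}(x\in D)\lesssim e^{-c/\delta^2},\qquad \mathrm{pr}(D\ne\emptyset)\lesssim h^{-d}e^{-c/\delta^2}.$$

**Proof.** Let $Q$ be one of the $2^d$ cubes whose factors are $I$ or $-I$, and let $v=(v_0,\dots,v_d)^{\mathrm T}$ be a unit vector. The affine function $\ell(u)=v_0+\sum_lv_lu_l$ is not identically zero on $Q$. By compactness, $\max_Q|\ell|\ge2\alpha$ for some $\alpha>0$ independent of $v$ and $Q$. Since $\ell$ is 1-Lipschitz, $|\ell|\ge\alpha$ on a subcube of $Q$ of side $2\eta$, where $\eta>0$ is also independent of $v$ and $Q$.

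Divide $[0,1]^d$ into equal cubic cells with side between $\eta h/2$ and $\eta h$. When $h\le1/2$, each $x$ has a choice of $Q$ with $x+hQ\subset[0,1]^d$. The image of the subcube under $u\mapsto x+hu$ then contains a whole cell $A$, which lies in $x+[-h,h]^d$. Keeping only the observations in $A$ gives
$$v^{\mathrm T}S(x)v=\mathbb P_n\{w_x(v^{\mathrm T}z_x)^2\}\ge k_0^d\alpha^2\,\mathbb P_ng_A,\qquad g_A=h^{-d}\mathbf 1_A .\tag{S.2}$$

By (C.1), every cell has $\mathrm E\,\mathbb P_ng_A\ge2\rho$, where $2\rho=m_T(\eta/2)^d$. For a random variable $Z\ge0$, the inequality $e^{-Z}\le1-Z+Z^2/2$ gives $\mathrm Ee^{-Z}\le\exp(-\mathrm EZ+\mathrm EZ^2/2)$. Apply this to the contribution of each curve. Independence and Lemma S.1.1 give a constant $c_1$ such that, for every $\lambda>0$,
$$\mathrm{pr}(\mathbb P_ng_A<\rho)\le e^{\lambda\rho}\,\mathrm Ee^{-\lambda\mathbb P_ng_A}\le\exp(-\lambda\rho+c_1\lambda^2\delta^2).$$
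At $\lambda=\rho/(2c_1\delta^2)$, this bound is $e^{-c/\delta^2}$ with $c=\rho^2/(4c_1)$.

Take $\kappa=k_0^d\alpha^2\rho$. By (S.2), $x\in D$ requires $\mathbb P_ng_A<\rho$ for one of the $O(1)$ cells in $x+[-h,h]^d$. There are $O(h^{-d})$ cells altogether, so both claims follow from the union bound. ∎

**Lemma S.1.3.** *If the smoother satisfies (C.8a) or (C.8b), then $\|\widehat\theta-\theta\|=O_p(h^2+\delta)$.*

**Proof.** Let $\beta_x=(\theta(x),h\nabla\theta(x)^{\mathrm T})^{\mathrm T}$, and define the score
$$G(x)=\mathbb P_n\{w_xz_x(Y-z_x^{\mathrm T}\beta_x)\}.$$
Wherever $w_x(t)\neq0$, we have $|z_x(t)|\lesssim1$ and $|\theta(t)-z_x(t)^{\mathrm T}\beta_x|\lesssim h^2$. Hence (S.1) and (C.1) give $|\mathrm EG(x)|\lesssim h^2$. By independence and Lemma S.1.1, each coordinate of $G(x)$ has variance $\lesssim\delta^2$. Integrating over $x$,
$$\mathrm E\|G\|^2\lesssim h^4+\delta^2.$$

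The normal equations for (1) read $S(x)(\widehat\beta_x-\beta_x)=G(x)$. Therefore
$$|\widehat\theta(x)-\theta(x)|\le|G(x)|/\kappa\qquad\text{for }x\notin D.\tag{S.3}$$

Under (C.8a), Lemma S.1.2 shows that $D$ is empty with probability tending to one, which proves the claim.

Under (C.8b), eventually $B_n\ge\sup|\theta|$. Capping then preserves (S.3) and bounds the error on $D$ by $2B_n$. By Lemma S.1.2 and $\log B_n=o(\delta^{-2})$,
$$\mathrm E\int_D(\widehat\theta-\theta)^2\lesssim B_n^2e^{-c/\delta^2}\lesssim e^{-c/(2\delta^2)}\lesssim\delta^2 .\qquad∎$$

## S.2 Technical arguments

### S.2.1 Proof of Theorem 1

Applying Lemma S.1.3 to the three smoothers gives
$$\|\widehat R-R\|\le\|\widehat C-C\|+\|\widehat\mu-\mu\|(\|\widehat\mu\|+\|\mu\|)=O_p(\delta_n^*)$$
and
$$e_n:=\int(\widehat\sigma_w^2-\sigma_w^2)=\int(\widehat V-V)-\|\widehat\mu\|^2+\|\mu\|^2=o_p(1).$$

For a symmetric square integrable kernel $H$, let $F_p(H)$ be the sum of its $p$ largest positive eigenvalues, padded with zeros if necessary. Ky Fan's formula is
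$$F_p(H)=\max_\Pi\iint H\,\Pi,\qquad \Pi(s,t)=\sum_{k=1}^q\phi_k(s)\phi_k(t),$$
where the maximum is over $0\le q\le p$ and orthonormal $\phi_1,\dots,\phi_q$. To verify it, let $(\lambda_j,u_j)$ be the eigenpairs of $H$. Then $\iint H\,\Pi=\sum_j\lambda_j\sum_k\langle u_j,\phi_k\rangle^2$. By Bessel's inequality, the weights on the $\lambda_j$ lie in $[0,1]$ and total at most $p$. The sum is thus at most $F_p(H)$, and the leading eigenfunctions attain this value.

Since $\|\Pi\|\le p^{1/2}$, the Cauchy–Schwarz inequality gives $|F_p(\widehat R)-F_p(R)|\le p^{1/2}\|\widehat R-R\|$. Also $\int\sigma_w^2=\sigma_u^2+\sum_k\omega_k$. Consequently, for all $p$ at once,
$$\widehat\sigma^2_{[p]}=\sigma_u^2+\sum_{p<k\le p_0}\omega_k+e_n+r_p,\qquad |r_p|\le p^{1/2}\|\widehat R-R\|.\tag{S.4}$$
Because $p_{\max}^{1/2}\delta_n^*\to0$, we have $\max_{p\le p_{\max}}|e_n+r_p|=o_p(1)$. We may therefore work on the event that $\widehat\sigma^2_{[p]}\ge\sigma_u^2/2$ for all $p\le p_{\max}$, whose probability tends to one.

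*Underfitting.* For each of the finitely many $p<p_0$, (S.4) gives, in probability,
$$\log\widehat\sigma^2_{[p]}-\log\widehat\sigma^2_{[p_0]}\to\log\Big(1+\sigma_u^{-2}\sum_{p<k\le p_0}\omega_k\Big)>0 .$$
By (i), $\mathrm{BIC}(p)>\mathrm{BIC}(p_0)$ with probability tending to one.

*Overfitting.* For $p_0<p\le p_{\max}$, the term $e_n$ cancels in the difference $\widehat\sigma^2_{[p]}-\widehat\sigma^2_{[p_0]}=r_p-r_{p_0}$. Hence
$$\max_{p_0<p\le p_{\max}}\frac{|\log\widehat\sigma^2_{[p]}-\log\widehat\sigma^2_{[p_0]}|}{p^{1/2}\delta_n^*}\le\frac{4\|\widehat R-R\|}{\sigma_u^2\,\delta_n^*}=O_p(1).$$
By (ii), with probability tending to one, $\mathrm{BIC}(p)>\mathrm{BIC}(p_0)$ for all these $p$ simultaneously. Thus $\mathrm{pr}(\widehat p=p_0)\to1$. ∎

### S.2.2 Proof of Proposition 1

Put $h=h_\mu$, $N=2n$ and $\varepsilon=n^{-7/4}$. The $N$ pairs $(t_{ij},U_{ij})$ are independent and identically distributed. Choose $L=\lfloor1/(4h)\rfloor$ disjoint intervals of length $4h$ in $[0,1]$. Call an interval *bad* if it contains exactly two observation times, and these satisfy three requirements:

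- both lie within $h/2$ of the midpoint;
- they are within $\varepsilon$ of each other;
- their errors differ by at least 3.

Two given observations meet the three requirements with probability $q\asymp h\varepsilon$. An interval is therefore bad with probability $\pi=\binom N2q(1-4h)^{N-2}$. Since $nh=o(\log n)$,
$$L\pi\asymp n^2\varepsilon(1-4h)^{N-2}=n^{1/4-o(1)}\to\infty .$$
Two given intervals are both bad with probability
$$\binom N2\binom{N-2}2q^2(1-8h)^{N-4}\le\pi^2(1-4h)^{-4}=\pi^2\{1+o(1)\}.$$
By Chebyshev's inequality, a bad interval exists with probability tending to one.

For $t$ within $h/2$ of the midpoint of a bad interval, the window $[t-h,t+h]$ contains exactly its two observations. On this range of $t$, the fit $\widehat\mu$ is the straight line through them. Their responses differ by at least $3-2=1$, so the slope is at least $1/\varepsilon$ in absolute value. The square of a line with slope $s$ integrates to at least $s^2h^3/12$ over an interval of length $h$. As $h\ge1/n$ eventually,
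$$\|\widehat\mu\|^2\ge\frac{h^3}{12\varepsilon^2}\ge\frac{n^{1/2}}{12}.$$

The smoother $\widehat V$ satisfies (C.8a), so $\int\widehat V\to2$ in probability by Lemma S.1.3. Since $\widehat\sigma^2_{[p]}\le\int\widehat V-\|\widehat\mu\|^2$ for every $p$, the proposition follows. ∎
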